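# Recursively Trained Diffusion Models: Stable Sampling without Compounding Bias by Score Gating

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers are stopped early to keep the score under control. Khelifa, Turner and Venkataramanan showed that, under recursive training, this alone causes model collapse. They removed the collapse by annealing the truncation time to zero, which for singular data gives up control of the score. Can one sampler be both stable and free of compounding bias? We show that it can. The sampler follows the reverse diffusion until the norm of the score first exceeds a threshold $L$, and then finishes the run with the score switched off. With exact scores, every generation stays within Wasserstein-2 distance $Cd/L$ of the data, for a universal constant $C$. This holds for every data distribution on $\mathbb R^d$ and every mixture of real data and past generations, including mixtures with no real data. The order $d/L$ is optimal among diffusions with drift bounded by $L$, even for a single generation. No schedule of truncation times has this property: at equal stability, each loses a factor that grows as the fresh-data proportion shrinks. Without fresh data, the gated recursion converges to a distribution near the data, whereas fixed truncation converges to pure noise. Finally, we show that the guarantee is robust to score estimation, discretization and initialization errors.

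## 1 Introduction

A generative model trained on the outputs of its predecessors can drift away from the data, an effect known as *model collapse* [3, 4]. The established safeguards rely on real data, which is kept in a large enough proportion [5], accumulated [6], or renewed often enough [7]. For diffusion models, [2, 8] bound how learning errors propagate across generations.

Khelifa, Turner and Venkataramanan [1] found a cause of collapse that needs no learning error. Stopping the reverse diffusion at a time $t_0>0$ leaves Gaussian noise in every sample, and retraining adds up this noise. They computed the limiting distribution and proved that letting $t_0\to0$ across generations recovers the data. Their stability guarantee for this remedy assumes that the data have finite Fisher information [1, Appendix E]. It therefore excludes the singular distributions for which truncation is most needed. They ask for adaptive rules that reconcile stability with recursive bias [1, Section 6].

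We give such a rule, in which the decision depends on the trajectory being sampled. The closest earlier construction we know is that of Christensen et al. [9], who use the blow-up of the score to terminate a time-homogeneous sampler near the data manifold in a single round of training. Our rule switches off only the score and lets the noise run to time zero. The proofs depend on this difference.

**Setting.** Let $\hat p^0=p_{\rm data}$. Generation $i\ge0$ is trained on the unlabeled mixture

$$q_i=\sum_{j=0}^{i}w_{ij}\,\hat p^j,\qquad w_{ij}\ge0,\quad \sum_jw_{ij}=1, \tag{1}$$

and produces $\hat p^{i+1}$. The weights are arbitrary. They cover the recursion $q_i=\alpha p_{\rm data}+(1-\alpha)\hat p^i$ of [1], data accumulation, and the fully synthetic loop $q_i=\hat p^i$. We ask:

> *Is there one sampling rule, ignorant of the weights and of the generation, that keeps the score bounded and whose bias after arbitrarily many generations is of the order of its worst-case bias after one?*

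**Sources of error.** Like [1], we first study the *error-free regime*, in which scores, initialization and integration are exact. The only bias then comes from stabilizing the sampler. We add the other three errors afterwards.

**Contributions.**

- **A lower bound for all truncation schedules.** On low-dimensional data, any schedule that keeps the Fisher information below $L^2$ has squared bias of order at least $(d/L)^2\log(1/\alpha)$, until it saturates at the level of pure noise. Controlling higher moments of the score costs a power of $1/\alpha$ (Theorem 3.1).
- **A stable sampler whose bias does not compound.** Under score gating, $\sup_N\mathcal W_2(\hat p^N,p_{\rm data})\le Cd/L$, with no assumption on the data or the weights. The order is optimal (Theorem 4.1), and rare modes are preserved (Corollary 4.2).
- **Adaptation and limiting distribution.** The bias adapts to the regularity of the data, and is exponentially small for Gaussian mixtures. The fully synthetic loop converges to a distribution with score bounded by $L$ (Theorem 4.3).
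- **Robustness.** A total variation error $\varepsilon$ per generation adds at most $\varepsilon/\alpha$ in total variation (Theorem 5.1). For an Euler scheme with a learned score, the network needs to be accurate only where the true score is at most $2L$ (Proposition 5.2).

**Organization.** Section 2 defines the sampler. Section 3 treats truncation schedules, Section 4 the gated recursion, and Section 5 imperfect training. All proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_r=(\mathbb E|\xi|^r)^{1/r}$, and $\mathcal W_r$ for the Wasserstein-$r$ distance. The set $\mathcal P_2$ consists of the laws with finite second moment. A law and its density share a symbol. The density of $\mathcal N(0,t\mathbf I_d)$ is $\phi_t$, and $\mathbf Z$ is an independent standard Gaussian vector. We put $H(\mu)=\int\mu\log\mu$, with $H(\mu)=+\infty$ if $\mu$ has no density. The letter $C$ denotes universal constants.

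## 2 Background

**Forward diffusion.** For a training distribution $\mu$ and $0\le t\le T$, let $\mathbf X_t=\mathbf X_0+\mathbf B_t$, where $\mathbf X_0\sim\mu$ and $\mathbf B$ is an independent Brownian motion. For $t>0$, the marginal and the score along the path are

$$\mu_t=\mu*\phi_t,\qquad \mathbf S_t=\nabla\log\mu_t(\mathbf X_t).$$

The Ornstein–Uhlenbeck (OU) process of [1] is the rescaling $e^{-s/2}\mathbf X_{e^s-1}$. We denote its marginal by $\mathcal U_s\mu$.

**Reverse-time generation and truncation.** Let $(\mathcal G_t)$ be the usual augmentation of the backward filtration $\sigma(\mathbf X_u:u\ge t)$. By time reversal [15], there is a backward Brownian motion $\bar{\mathbf B}$ such that

$$\mathbf X_u=\mathbf X_t+\int_u^t\mathbf S_v\,dv+\bar{\mathbf B}_u-\bar{\mathbf B}_t,\qquad 0\le u\le t\le T. \tag{2}$$

Sampling runs (2) downward from $\mathbf X_T\sim\mu_T$. Truncating at $t_0$ ensures $\mathbb E|\mathbf S_t|^2\le d/t_0$ throughout the run.

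**Sampling operators.** A *gate* is a backward stopping time $\tau\in[0,T]$. The gated sampler deletes the drift in (2) on $[0,\tau]$, so its output has the law of $\mathbf X_\tau+\sqrt\tau\,\mathbf Z$. The *score gate* at level $L>0$ and its sampling operator are

$$\tau_L=\sup\{t\in(0,T]:|\mathbf S_t|>L\},\qquad \mathcal S_L\mu=\mathrm{Law}\big(\mathbf X_{\tau_L}+\sqrt{\tau_L}\,\mathbf Z\big), \tag{3}$$

with $\sup\emptyset=0$. In OU coordinates, this is the reverse SDE of [1] with the score set to zero once its norm has exceeded $Le^{s/2}$. The two descriptions give the same output.

The gate provides the estimates that drive discretization analyses such as [16, 17] (proof in Appendix C.1).

**Proposition 2.1 (Stability).** *For every $\mu$, the drift of the sampler (3) has norm at most $L$. Moreover,*

$$\mathbb E\int_{\tau_L}^T\|\nabla^2\log\mu_t(\mathbf X_t)\|_F^2\,dt\le L^2,\qquad \mathbb E\int_{\tau_L}^T|\mathbf S_t-\mathbf S_{\lceil t\rceil}|^2\,dt\le hL^2,$$

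*where $\lceil t\rceil$ rounds up to any partition of $[0,T]$ of mesh $h$.*

Truncation at $t_0$ gives the same two bounds with $L^2=d/t_0$, and controls the drift in mean square. Under this correspondence, $d/L=\sqrt{dt_0}$ is the worst-case bias of one truncated generation.

**Regularity conditions.** We assume $T\ge6d/L^2$ throughout. Nothing is assumed of $p_{\rm data}$ unless stated. Let $\mathcal R_\lambda$ be the set of laws in $\mathcal P_2$ with a $\lambda$-Lipschitz log-density. It is closed under mixtures and under Gaussian convolution.

## 3 The Cost of Stability for Truncation Schedules

Consider the recursion of [1, Section 4], with $\alpha\in(0,1)$ and arbitrary positive truncation times:

$$\hat p^{N+1}=\mathcal U_{t_0^{(N)}}\big(\alpha p_{\rm data}+(1-\alpha)\hat p^N\big). \tag{4}$$

In the error-free regime this includes any rule that computes $t_0^{(N)}$ from the current training distribution. The score that the sampler meets at its truncation time is $\nabla\log\hat p^{N+1}$. Keeping this score small forces a large bias (proof in Appendix C.2).

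**Theorem 3.1 (Stability forces compounding).** *Let $p_{\rm data}\in\mathcal P_2$ be supported on a linear subspace of codimension $m$, and let $2\le r<m$. Suppose the iterates (4) satisfy $\int|\nabla\log\hat p^N|^r\,d\hat p^N\le L^r$ for all $N\ge1$. Then*

$$\sup_N\mathcal W_2^2(\hat p^N,p_{\rm data})\ge\frac12\min\Big\{m,\ \Lambda_r(\alpha)\frac{(m-r)^2}{L^2}\Big\},$$

*where*

$$\Lambda_r(\alpha)=\frac1\alpha\Big(\sum_{k\ge1}\alpha(1-\alpha)^{k-1}k^{-r/2}\Big)^{2/r}.$$

*In particular, $\Lambda_2(\alpha)=\frac{\log(1/\alpha)}{1-\alpha}$ and $\Lambda_r(\alpha)\ge\alpha^{2/r-1}$.*

The case $r=2$ is the Fisher information criterion used in [1, Appendix E]. The first term in the minimum corresponds to pure noise in the $m$ normal directions. The obstruction is that one truncation time must serve the whole mixture. The real samples need smoothing, and the synthetic samples, which have already been smoothed, receive it again.

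## 4 Score Gating in the Error-free Regime

We now let $\hat p^{i+1}=\mathcal S_Lq_i$, with $q_i$ as in (1). The following is our main result (proof in Appendix C.3).

**Theorem 4.1 (The bias does not compound).** *For every probability measure $p_{\rm data}$ on $\mathbb R^d$, all weights $(w_{ij})$ and all $r\ge1$,*

$$\sup_{N\ge1}\ \mathcal W_r(\hat p^N,p_{\rm data})\le\frac{Cr(d+r)}{L}.$$

*In particular, $\sup_N\mathcal W_2(\hat p^N,p_{\rm data})\le Cd/L$.*

*Conversely, let $p_{\rm data}$ be supported on a subspace of codimension $m$. Run (2) to time $0$ from any initial law, with any adapted drift of norm at most $L$ in place of $\mathbf S$. The output is at $\mathcal W_2$ distance at least $m/(4L)$ from $p_{\rm data}$.*

With $L^2=d/t_0$, the squared bias is $O(dt_0)$ at every generation. Fixed truncation gives order $dt_0/\alpha$ for a point mass when $t_0\le\alpha$. For $\alpha=0$, fixed truncation gives $\mathcal U_{Nt_0}p_{\rm data}$, which tends to $\mathcal N(0,\mathbf I_d)$.

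Collapse is often described as a loss of rare events [3]. The high moments in Theorem 4.1 rule this out.

**Corollary 4.2 (Rare modes survive).** *Let $p_{\rm data}(A)=\pi>0$ and $r=1+\log(1/\pi)$. Every $\hat p^N$ gives mass at least $\pi/2$ to the $Cr(d+r)/L$-neighborhood of $A$.*

**Mechanism.** The gate changes a trajectory only after its score has reached $L$, and noise added at such a point produces entropy quickly. We prove that, for $\mu\in\mathcal P_2$,

$$\tfrac L2\,\mathcal W_1(\mathcal S_L\mu,\mu)\le H(\mu)-H(\mathcal S_L\mu). \tag{5}$$

Thus a drift of size $D$ requires an entropy gain of order $LD$. Spreading a distribution from the scale $d/L$ to the scale $D$ gains only about $d\log(LD/d)$. These two quantities are compatible only if $D=O(d/L)$.

Inequality (5) has the form of Caristi's fixed-point condition [13]. It rests on the representation of entropy as drift energy [10, 11]; stopping times for that drift were used for another purpose in [12].

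Two difficulties remain. Singular data have $H=+\infty$ and may re-enter at every generation, and (5) controls only $\mathcal W_1$. We resolve both by tracing one sample back to its real ancestor and carrying out the entropy balance along that lineage. The displacement splits into a drift, a forward martingale and a backward martingale, in the spirit of Lyons and Zheng [14].

### 4.1 Adaptation to the data and the limiting distribution

For regular data the gate seldom closes, and the bias is much smaller. For $0<\beta\le6d/L$, put

$$\omega(\beta)=\beta\Big(2+\log\frac{6d}{L\beta}\Big),$$

and set $\omega(0)=0$. The next result compares all generations with any regular approximation of the data (proof in Appendix C.4).

**Theorem 4.3 (Adaptation and convergence).** *Let $p_{\rm data}\in\mathcal P_2$.*

*(i) For all weights and all $N\ge1$, $\mathcal W_1(\hat p^N,p_{\rm data})\le11d/L$. For every $\rho\in\mathcal R_{L/4}$ with $\beta:=\mathcal W_2(p_{\rm data},\rho)\le6d/L$,*

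$$\tfrac14\mathcal W_1(\hat p^N,p_{\rm data})+\tfrac1L\mathrm{KL}(\hat p^N\|\rho)\le\omega(\beta).$$

*(ii) If $q_i=\hat p^i$ for all $i$, then $\sum_N\mathcal W_1(\hat p^{N+1},\hat p^N)<\infty$, and $\hat p^N$ converges in $\mathcal W_2$ to an element of $\mathcal R_L$.*

*(iii) The fixed points of $\mathcal S_L$ in $\mathcal P_2$ are exactly the elements of $\mathcal R_L$.*

Data in $\mathcal R_L$ are therefore reproduced exactly at every generation. Under fixed truncation, only the standard Gaussian has this property [1, Corollary 3.2].

**Example 4.4 (Gaussian mixture).** Fix a finite mixture of nondegenerate Gaussians. In the standard Gaussian density, replace $|x|^2/2$ by $R|x|-R^2/2$ for $|x|>R$ and renormalize. The result lies in $\mathcal R_R$ and is at $\mathcal W_2$ distance $e^{-\Omega(R^2)}$ from the Gaussian. Taking affine images and mixing gives $\rho\in\mathcal R_{L/4}$ with $\beta=e^{-\Omega(L^2)}$. With $L^2=d/t_0$, the $\mathcal W_1$ bias is therefore $e^{-\Omega(1/t_0)}$, uniformly in $N$ and $\alpha$. For small $t_0$, fixed truncation shrinks even the mean by a fraction of about $t_0/(2\alpha)$ [1, Appendix D].

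## 5 Robustness in the Presence of Errors

A learned score cannot locate $\tau_L$ exactly, so we allow some slack. Call a gate $\tau$ *admissible* if, almost surely,

$$|\mathbf S_t|\le2L\ \text{ for all }t>\tau,\qquad |\mathbf S_\tau|\ge L/2\ \text{ whenever }\tau>0.$$

Define $a_0=0$ and $a_{i+1}=1+\sum_jw_{ij}a_j$. Then $a_N$ is the mean number of generations between a sample of $\hat p^N$ and its real ancestor. If all $w_{i0}\ge\alpha$, then $a_N\le1/\alpha$. Under uniform accumulation, $a_N\le1+\log N$. The two kinds of error separate as follows (proof in Appendix C.5).

**Theorem 5.1 (Robustness).** *Let $p_{\rm data}$ and the weights be arbitrary. Suppose each $\hat p^{i+1}$ has a density and is within total variation distance $\varepsilon$ of the output of some admissible gate for $q_i$. Then for every $N\ge1$ there is a law $\tilde p^N$ with*

$$\mathrm{TV}(\hat p^N,\tilde p^N)\le a_N\varepsilon,\qquad \mathcal W_2(\tilde p^N,p_{\rm data})\le\frac{C(d+\log a_N)}{L}.$$

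**Score estimation and discretization errors.** Take a network $\hat{\mathbf s}$ and a grid $0<t_1<\dots<t_n=T$ with $t_k=(1+h)t_{k-1}$ and $h\le1$. The discrete sampler works as follows.

1. Draw $\hat{\mathbf X}_T\sim\mathcal N(0,T\mathbf I_d)$.
2. At time $t_k$, if $k\ge2$ and $|\hat{\mathbf s}(\hat{\mathbf X}_{t_k},t_k)|\le L$, take an Euler–Maruyama step to $t_{k-1}$ and repeat.
3. Otherwise, return $\hat{\mathbf X}_{t_k}+\sqrt{t_k}\,\mathbf Z$.

Its one-step error is bounded next (proof in Appendix C.6).

**Proposition 5.2 (One-step error).** *For a training distribution $\mu$, put*

$$\varepsilon_{\rm sc}^2=\sum_{k=2}^n(t_k-t_{k-1}+L^{-2})\,\mathbb E\Big[|\hat{\mathbf s}(\mathbf X_{t_k},t_k)-\mathbf S_{t_k}|^2\,\mathbf 1\{t_k>\tau_{2L}\}\Big].$$

*The output of the discrete sampler has a density. Its total variation distance from the output of some admissible gate for $\mu$ is at most*

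$$\mathrm{TV}(\mu_T,\phi_T)+C\Big(\varepsilon_{\rm sc}+\frac d{L^2T}+L\sqrt{t_1}+d\sqrt{h\log(T/t_1)}+\frac{d^4h}{L^4t_1^2}\Big).$$

The indicator restricts the score error to points where the true score is at most $2L$, so the network never has to fit a blow-up. The last three terms do not depend on $\mu$. They vanish as $h\to0$ and then $t_1\to0$.

## 6 Discussion and Future Work

The collapse found in [1] comes from applying the same truncation time to every sample. Changing that time across generations cannot remove the compounding on singular data while keeping the sampler stable. Deciding separately on each trajectory does remove it. The score gate needs no labels and no fresh data, and its worst-case bias over all generations has the best order possible for one generation.

**Future directions and limitations.** Gating does not prevent estimation and discretization errors from accumulating. Our bound on them is $a_N\varepsilon$, so real data still matter for those errors. The gated sampler also evaluates the network at times below the usual $t_0$. We have not optimized the constants or the rate in Proposition 5.2, and we report no experiments. For $\alpha>0$ we prove that the iterates stay near the data, but not that they converge. It is also open whether clipping the score, or an analogous rule for deterministic samplers, has the same property.

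## Appendix A. Extended Background and Preliminary Results

Write $p=p_{\rm data}$. Stochastic integrals against backward Brownian motions run from larger to smaller times.

### A.1 The reverse diffusion

The following standard facts hold for every law $\mu$.

**The score is a martingale.** We have $\mathbf S_t=-\mathbb E[\mathbf B_t/t\mid\mathcal G_t]$, and $\mathbf B_t/t$ is a backward martingale. Hence $\mathbf S$ is a continuous backward martingale on $(0,T]$, with $d\mathbf S=\nabla^2\log\mu_t(\mathbf X_t)\,d\bar{\mathbf B}$. Since $\|\mathbf Z\|_r\le\sqrt{d+r}$,

$$\mathbb E|\mathbf S_t|^2\le d/t,\qquad \|\mathbf S_t\|_r\le\sqrt{(d+r)/t}. \tag{6}$$

In particular, the drift in (2) is integrable at $0$.

**The likelihood along the path.** Itô's formula and the heat equation give, for $0<u\le t$,

$$\log\mu_u(\mathbf X_u)-\log\mu_t(\mathbf X_t)=\int_u^t\mathbf S\cdot d\bar{\mathbf B}+\frac12\int_u^t|\mathbf S_v|^2\,dv. \tag{7}$$

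Thus $\mu_T(\mathbf X_T)/\mu_t(\mathbf X_t)$ is an exponential backward local martingale.

If $\mu$ has a density, then $\mu_t(\cdot+\sqrt t z)\to\mu$ in $L^1$ for each $z$. So $\mu_t(\mathbf X_t)\to\mu(\mathbf X_0)\in(0,\infty)$ in probability, and the almost sure limit of this local martingale is positive. Consequently $\int_0^T|\mathbf S_t|^2dt<\infty$ almost surely, and (7) extends to $u=0$.

**Likelihood ratios.** Given $\mathcal G_t$, the point $\mathbf X_u$ has density $\mu_u(x)\phi_{t-u}(\mathbf X_t-x)/\mu_t(\mathbf X_t)$ for $0<u<t$. Hence, for every law $\nu$, the ratio $\nu_t(\mathbf X_t)/\mu_t(\mathbf X_t)$ is a backward martingale of mean one.

**Entropy.** For $\mu\in\mathcal P_2$, taking expectations in (7) gives de Bruijn's identity $\frac d{dt}H(\mu_t)=-\frac12\mathbb E|\mathbf S_t|^2$. Convexity gives $H(\mu_t)\le H(\mu)$.

### A.2 Elementary inequalities

Call a random variable $\xi$ *light* if $\mathbb P(\xi>x)\le e^{-x}$ for all $x\ge0$. Then $\|\xi_+\|_r\le r$ for $r\ge1$. A variable is light if $\mathbb Ee^\xi\le1$, or if $e^\xi$ is at most the supremum of a nonnegative supermartingale started at $1$.

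We use the dual Doob inequality [18]: for a filtration $(\mathcal H_k)$, arbitrary variables $\eta_k\ge0$ and $r\ge1$,

$$\Big\|\sum_k\mathbb E[\eta_k\mid\mathcal H_k]\Big\|_r\le r\,\Big\|\sum_k\eta_k\Big\|_r. \tag{8}$$

**Lemma A.1.** *Let $\mathbf M_t$ be a Brownian motion in $\mathbb R^d$, with $v_t=t$. Alternatively, let $\mathbf M_t$ be a sum of increments that are conditionally $\mathcal N(0,(v_t-v_{t-1})\mathbf I_d)$, with $v$ predictable and $v_0=0$. For $c>0$, the variable $\zeta=\sup_t(|\mathbf M_t|-cv_t)\ge0$ satisfies*

$$\mathbb P(\zeta>x)\le5^de^{-cx/2},\qquad \|\zeta\|_r\le4(d+r)/c.$$

*Proof.* Take a $\frac12$-net of the unit sphere with at most $5^d$ points $\mathbf e$, so that $|\mathbf M_t|\le2\max_{\mathbf e}\mathbf e\cdot\mathbf M_t$. Each variable $\sup_t(c\,\mathbf e\cdot\mathbf M_t-c^2v_t/2)$ is light. By a union bound, $c\zeta/2-d\log5$ is light. ∎

**Lemma A.2.** *Let $g_\lambda$ be the probability density proportional to $e^{-\lambda|x|}$, and let $\rho=p*g_\lambda$. Then $\log\rho$ is $\lambda$-Lipschitz, and for all $t>0$,*

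$$\log p_t\le\log\rho+\frac{\lambda^2t}2+\frac d2\log\frac d{\lambda^2t}.$$

*Proof.* The first claim follows from $g_\lambda(x)\le e^{\lambda|x-y|}g_\lambda(y)$. For a scalar standard Gaussian $Z$,

$$\int e^{-|x|}dx=(2\pi)^{d/2}\,\mathbb E|Z|^d\le(2\pi d)^{d/2}.$$

Together with $\lambda|x|-|x|^2/(2t)\le\lambda^2t/2$, this gives the stated inequality between $\phi_t$ and $g_\lambda$. Now convolve with $p$. ∎

## Appendix B. Intermediate Results

### B.1 Entropy of a gated output

For a gate $\tau$ with $|\mathbf S_t|\le2L$ on $(\tau,T]$, identity (7) shows that the following limit exists and is finite:

$$A:=\lim_{t\downarrow0}\log\mu_{t\vee\tau}(\mathbf X_{t\vee\tau})=\log\mu_T(\mathbf X_T)+\int_\tau^T\mathbf S\cdot d\bar{\mathbf B}+\frac12\int_\tau^T|\mathbf S_t|^2dt.$$

The next lemma is where we use that the noise runs to time zero.

**Lemma B.1.** *The output $\mathbf Y=\mathbf X_\tau+\sqrt\tau\,\mathbf Z$ has a density $\nu$, and $\nu(\mathbf Y)\,\mathbb E[e^{-A}\mid\mathbf Y]\le1$.*

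*Proof.* Replace $\sqrt\tau\,\mathbf Z$ by $\bar{\mathbf B}_0-\bar{\mathbf B}_\tau$, which has the same law given $\mathcal G_\tau$. Then $\mathbf Y$ is the endpoint of a Brownian motion with the bounded drift $\mathbf S_t\mathbf 1\{t>\tau\}$. The Girsanov density that removes this drift is $\mu_T(\mathbf X_T)e^{-A}$. Therefore, for measurable $f\ge0$,

$$\mathbb E[f(\mathbf Y)e^{-A}]=\mathbb E\,\frac{(f*\phi_T)(\mathbf X_T)}{\mu_T(\mathbf X_T)}=\int f(y)\,dy.$$

Both claims follow, since $e^{-A}>0$. ∎

To allow singular inputs, we modify the entropy. Let

$$\psi(v)=\tfrac12|v|^2-\tfrac12(|v|-L)_+^2$$

be the Huber function. It is convex, and $L|v|-L^2/2\le\psi(v)\le\min\{|v|^2/2,\,L|v|\}$. For $\mu\in\mathcal P_2$, define

$$\Psi(\mu)=H(\mu_T)+\int_0^T\mathbb E\,\psi(\mathbf S_t)\,dt.$$

The functional $\Psi$ is convex under mixtures, because $H$ and $(a,v)\mapsto a\psi(v/a)$ are convex. By de Bruijn's identity and (6), for $0<t\le T$,

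$$\Psi(\mu)\le H(\mu_t)+2L\sqrt{dt}<\infty, \tag{9}$$

$$H(\mu)-\Psi(\mu)\ge\frac12\int_0^T\mathbb E(|\mathbf S_t|-L)_+^2\,dt\ge0. \tag{10}$$

The following lemma therefore strengthens (5).

**Lemma B.2.** *For $\mu\in\mathcal P_2$, we have $H(\mathcal S_L\mu)+\frac L2\mathcal W_1(\mathcal S_L\mu,\mu)\le\Psi(\mu)$.*

*Proof.* Let $\tau=\tau_L$. Lemma B.1 and Jensen's inequality give

$$H(\mathcal S_L\mu)\le\mathbb EA=H(\mu_T)+\mathbb E\int_\tau^T\psi(\mathbf S_t)\,dt,$$

since $\psi(\mathbf S_t)=|\mathbf S_t|^2/2$ for $t>\tau$.

Put $u=\mathbb E\int_0^\tau|\mathbf S_t|\,dt$. Driving the gated and exact samplers with the same noise gives $\mathcal W_1(\mathcal S_L\mu,\mu)\le u$. On $\{\tau>t\}$, optional sampling gives $\mathbb E[|\mathbf S_t|\mid\mathcal G_\tau]\ge|\mathbf S_\tau|\ge L$. Hence $u\ge L\,\mathbb E\tau$, and

$$\mathbb E\int_0^\tau\psi(\mathbf S_t)\,dt\ge Lu-\tfrac{L^2}2\mathbb E\tau\ge\tfrac L2u.$$

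Combining the two displays proves the claim. ∎

### B.2 The lineage of a sample

We work under the hypotheses of Theorem 5.1. The error-free regime is the case $\varepsilon=0$, because $\tau_L$ is admissible and its output has a density by Lemma B.1. By Brownian scaling we take $L=2$. Then $T\ge d$, and each gate satisfies

$$|\mathbf S_t|\le4\ \text{ for }t>\tau,\qquad |\mathbf S_\tau|\ge1\ \text{ on }\{\tau>0\}.$$

**One step.** Fix $i$ and let $\mu=q_i$. Draw a label $I$ with $\mathbb P(I=j)=w_{ij}$, draw $\mathbf X_0\sim\hat p^I$, and run $\mathbf X_t=\mathbf X_0+\mathbf B_t$. The gate $\tau$ for $\mu$ is a function of the path and does not see $I$.

Let $\mathbf Y'=\mathbf X_\tau+\sqrt\tau\,\mathbf Z$, with law $\nu$. From $\mathbf Y'$ and fresh randomness, generate $\mathbf Y\sim\hat p^{i+1}$ by a maximal coupling. Then $\mathbb P(\mathbf Y\ne\mathbf Y')\le\varepsilon$ and $\mathbb P(\mathbf Y=\mathbf Y'\mid\mathbf Y)\le\nu(\mathbf Y)/\hat p^{i+1}(\mathbf Y)$. Lemma B.1 gives

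$$\mathbb E\big[\mathbf 1\{\mathbf Y=\mathbf Y'\}\,\hat p^{i+1}(\mathbf Y)\,e^{-A}\mid\mathbf Y\big]\le1. \tag{11}$$

Given $I$, the path $\mathbf X$ is the forward diffusion of $\hat p^I$, and $\tau$ is still a backward stopping time. Let $\mathbf R_t=\nabla\log\hat p^I_t(\mathbf X_t)$ be its score and $\bar{\mathbf W}$ its backward Brownian motion. Define $A'$ by the same limit as $A$, with $\hat p^I$ in place of $\mu$.

By Bayes' rule, $\mathbb P(I=j\mid\mathcal G_t)=w_{ij}\hat p^j_t(\mathbf X_t)/\mu_t(\mathbf X_t)$. This bounded martingale converges as $t\downarrow0$. With $\pi_j=\mathbb P(I=j\mid\mathcal G_\tau)$, optional sampling shows that $A'$ exists and that $e^{A'-A}=\pi_I/w_{iI}$. Hence

$$\mathbb E[e^{A-A'}\mid\mathcal G_\tau]=\sum_{j:\,\pi_j>0}w_{ij}\le1. \tag{12}$$

Next, let $\Gamma=\sup_t(|\mathbf B_t|-t/2)$. Let $\sigma\le\tau$ be a backward stopping time, which may depend on $I$. We claim that

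$$\tau\le\mathbb E\Big[\int_\sigma^\tau|\mathbf R_t|^2dt+2\Gamma\,\mathbf 1\{\sigma>0\}\ \Big|\ \mathcal G_\tau\Big]. \tag{13}$$

On $\{\tau>0\}$, apply (2) first without the label and then given the label. This yields

$$\tau\mathbf S_\tau=\mathbb E[\mathbf X_0-\mathbf X_\tau\mid\mathcal G_\tau]=\mathbb E\Big[\int_\sigma^\tau\mathbf R_t\,dt-\mathbf B_\sigma\ \Big|\ \mathcal G_\tau\Big].$$

The left side has norm at least $\tau$. On the right, use $|\mathbf R_t|\le(1+|\mathbf R_t|^2)/2$ and $|\mathbf B_\sigma|\le\sigma/2+\Gamma\mathbf 1\{\sigma>0\}$. Subtracting $\tau/2$ from both sides proves (13).

**Chaining the steps.** Fix $N\ge1$. First draw labels $N=j_0>j_1>\dots>j_K=0$, where $j_k$ has the law $w_{j_{k-1}-1,\,\cdot}$. Then $K\le N$ and $\mathbb EK=a_N$.

Independently draw $\mathbf Y_K\sim p$. For $k=K,\dots,1$, perform one step with $i=j_{k-1}-1$, label $j_k$, starting point $\mathbf Y_k$ and fresh noise. Call its output $\mathbf Y_{k-1}$, and give its other variables the index $k$. By induction, $\mathbf Y_k$ has law $\hat p^{j_k}$ given $j_0,\dots,j_k$. So $(\mathbf Y_0,\mathbf Y_K)$ is a coupling of $\hat p^N$ and $p$.

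Let $\Omega_0$ be the event that all $K$ maximal couplings succeed. A union bound gives $\mathbb P(\Omega_0^c)\le a_N\varepsilon$. Define the displacement, the total gated time and the energy by

$$D=|\mathbf Y_0-\mathbf Y_K|,\qquad \Theta=\sum_{k=1}^K\tau_k,\qquad \mathcal E=\sum_{k=1}^{K-1}\mathcal E_k,\quad \mathcal E_k=\int_0^{\tau_k}|\mathbf R^k_t|^2dt.$$

The sum $\mathcal E$ omits step $K$, which starts from real data and may have infinite energy.

**Reading the lineage backward.** Starting from $\mathbf Y_0$, reveal the steps $k=1,2,\dots,K$, each in three stages:

- (a) the path of step $k$ down to time $\tau_k$, together with $\mathbf Z_k$;
- (b) the label $j_k$;
- (c) the rest of the path.

Let $\mathcal H_k$ be the information available after stage (a) of step $k$. For $k>K$, nothing new is revealed and all summands below are set to zero.

Given $j_0,\dots,j_{k-1}$, the steps $1,\dots,k-1$ depend on step $k$ only through $\mathbf Y_{k-1}$. So, given everything revealed before it, step $k$ has the one-step law conditioned on its output, and (11) applies at stage (a). That output is generated from the stage (a) variables and independent randomness. At stages (b) and (c), the conditional laws are therefore those of the one-step model given $\mathcal G_\tau$ and given $(\mathcal G_\tau,I)$, respectively. In particular, (12) and (13) hold conditionally on $\mathcal H_k$.

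**Lemma B.3 (Energy is controlled by displacement).** *For each $\lambda\in(0,1]$ there is a variable $\Xi_\lambda\ge0$ such that*

$$\mathcal E\le4\lambda D+\Xi_\lambda\ \text{ on }\Omega_0,\qquad \|\Xi_\lambda\|_r\le C(d+r)\log(e/\lambda)\ \text{ for all }r\ge1.$$

*Proof.* **Step 1: telescoping.** For $0\le k<K$, put $\ell_k=\log\hat p^{j_k}(\mathbf Y_k)$. For $1\le k<K$, the law $\hat p^{j_k}$ has a density, so (7) gives

$$\ell_k-A_k'=M_k+\tfrac12\mathcal E_k,\qquad M_k=\int_0^{\tau_k}\mathbf R^k\cdot d\bar{\mathbf W}^k.$$

Form a product that gains the factor in (11) at each stage (a) and the factor in (12) at each stage (b). It is a nonnegative supermartingale started at $1$. Let $\xi_1$ be its logarithm after stage (a) of step $K$. Then $\xi_1$ is light, and on $\Omega_0$,

$$\xi_1=\sum_{k=1}^{K-1}(\ell_{k-1}-A'_k)+\ell_{K-1}-A_K.$$

The event $\{k<K\}$ is known before stage (c) of step $k$. The exponential supermartingales at those stages show that $\xi_2=-\frac12\sum_{k=1}^{K-1}M_k-\frac18\mathcal E$ is light. Telescoping gives, on $\Omega_0$,

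$$\tfrac14\mathcal E=A_K-\ell_0+\xi_1+2\xi_2. \tag{14}$$

**Step 2: the real ancestor.** Condition on all the labels and drop the index $K$. The path $\mathbf X$ is then the forward diffusion of $p$, with score $\mathbf R$. The gate $\tau$ and the score $\mathbf S$ belong to a fixed mixture $\mu$.

Put $\sigma=\tau\vee d$ and $\xi_3=\log\mu_\sigma(\mathbf X_\sigma)-\log p_d(\mathbf X_d)$, where $p_d=p*\phi_d$. By Appendix A.1 and optional sampling,

$$\mathbb Ee^{\xi_3}\le\mathbb E\,\frac{\mu_\sigma(\mathbf X_\sigma)}{p_\sigma(\mathbf X_\sigma)}=1,$$

so $\xi_3$ is light. Under this conditional law, Itô's formula reads

$$A_K-\log\mu_\sigma(\mathbf X_\sigma)=\Big(\int_\tau^\sigma\mathbf S\cdot d\bar{\mathbf W}-\frac12\int_\tau^\sigma|\mathbf S_t|^2dt\Big)+\int_\tau^\sigma\mathbf S_t\cdot\mathbf R_t\,dt.$$

The term in parentheses is a light variable $\xi_4$. Since $|\mathbf S_t|\le4$ for $t>\tau$,

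$$A_K\le\log p_d(\mathbf X_d)+\xi_3+\xi_4+4\int_0^d|\mathbf R_t|\,dt. \tag{15}$$

**Step 3: comparing the two ends.** Let $\rho=p*g_\lambda$. Since $\mathbf Y_0\sim\hat p^N$ unconditionally, the variable $\xi_5=\log\rho(\mathbf Y_0)-\ell_0$ is light. Lemma A.2 with $t=d$ gives

$$\log p_d(\mathbf X_d)-\ell_0\le d\log(e/\lambda)+\lambda\big(D+|\mathbf B^K_d|\big)+\xi_5. \tag{16}$$

Combine (14)–(16). By (6), $\|\int_0^d|\mathbf R_t|dt\|_r\le2(d+r)$, and also $\|\mathbf B_d^K\|_r\le d+r$. The positive part of each light variable has $L^r$ norm at most $r$. This proves the lemma. ∎

**Lemma B.4 (Displacement is controlled by time and energy).** *For each $c>0$ there is a variable $\Xi'_c\ge0$ such that*

$$D\le4c\,\Theta+\frac{\mathcal E}{4c}+\Xi'_c\ \text{ on }\Omega_0,\qquad \|\Xi_c'\|_r\le\frac{12(d+r)}c\ \text{ for all }r\ge1.$$

*Proof.* On $\Omega_0$, summing the steps gives

$$\mathbf Y_K-\mathbf Y_0=\sum_{k=1}^{K-1}\int_0^{\tau_k}\mathbf R_t^k\,dt+\sum_{k=1}^{K-1}\big(\bar{\mathbf W}^k_0-\bar{\mathbf W}^k_{\tau_k}\big)-\sum_{k=1}^{K}\sqrt{\tau_k}\,\mathbf Z_k-\mathbf B^K_{\tau_K}.$$

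The first term has norm at most $\sqrt{\Theta\mathcal E}\le c\Theta+\mathcal E/(4c)$. Lemma A.1 applies to each of the other three:

- The second has conditionally $\mathcal N(0,\tau_k\mathbf I_d)$ increments when the lineage is read backward.
- The third has such increments in the order of construction $k=K,\dots,1$, given the labels.
- The fourth is a Brownian motion evaluated at a time at most $\Theta$.

Each therefore has norm at most $c\Theta+\zeta$, for a variable $\zeta$ with $\|\zeta\|_r\le4(d+r)/c$. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 2.1

The bound on the drift is immediate from (3). Consider the backward martingale $\mathbf M_t=\mathbf S_{t\vee\tau_L}$. It is constant on $\{|\mathbf S_T|>L\}$ and has norm at most $L$ otherwise. Hence $\mathbb E|\mathbf M_{0+}-\mathbf M_T|^2\le L^2$. Itô's isometry turns this into the first inequality.

For $t>\tau_L$ we have $\mathbf S_t-\mathbf S_{\lceil t\rceil}=\mathbf M_t-\mathbf M_{\lceil t\rceil}$. So each cell of the partition contributes at most $h$ times the mean squared increment of $\mathbf M$ across it. These increments are orthogonal, and the second inequality follows. ∎

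### C.2 Proof of Theorem 3.1

Put $u_N=1-e^{-t_0^{(N)}}$. Under $\hat p^N$, the component normal to the subspace has the law of $\mathbf V=\sqrt{v_N}\,\mathbf Z$ in $\mathbb R^m$. Here

$$v_0=0,\qquad v_{N+1}=u_N+(1-u_N)\chi_Nv_N,$$

and the $\chi_N$ are independent Bernoulli$(1-\alpha)$ variables. Let $v^*=\sup_N\mathbb Ev_N$. Then $\sup_N\mathcal W_2^2(\hat p^N,p)\ge mv^*$, so we may assume $v^*\le1/2$.

**Small bias forces small truncation times.** We have $\mathbb Ev_{N+1}\ge(1-\alpha)\mathbb Ev_N+u_N/2$. Summing over $N<n$ gives

$$\sum_{N<n}u_N\le2+2\alpha nv^*. \tag{17}$$

**Small variances force a large score.** For $N\ge1$, the density $f$ of $\mathbf V$ is a finite mixture of nondegenerate Gaussians. Its score is a conditional expectation of the normal component of $\nabla\log\hat p^N$, so $\|\nabla\log f(\mathbf V)\|_r\le L$. Since $\operatorname{div}(x|x|^{-r})=(m-r)|x|^{-r}$, integration by parts and Hölder's inequality give Hardy's inequality:

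$$(m-r)\,\mathbb E|\mathbf V|^{-r}=-\mathbb E\big[|\mathbf V|^{-r}\,\mathbf V\cdot\nabla\log f(\mathbf V)\big]\le L\,\big(\mathbb E|\mathbf V|^{-r}\big)^{1-1/r}.$$

Jensen's inequality, applied given $v_N$, now yields $\mathbb E(mv_N)^{-r/2}\le(L/(m-r))^r$.

For $1\le k\le N$, consider the event that $\chi_{N-k}=0$ and $\chi_{N-k+1}=\dots=\chi_{N-1}=1$. It has probability $\alpha(1-\alpha)^{k-1}$, and on it $v_N\le u_{N-k}+\dots+u_{N-1}$. These events are disjoint, so

$$\sum_{k=1}^N\alpha(1-\alpha)^{k-1}\big(m(u_{N-k}+\dots+u_{N-1})\big)^{-r/2}\le\Big(\frac L{m-r}\Big)^r.$$

Average over $N\le n$. For fixed $k$, (17) shows that the average of $u_{N-k}+\dots+u_{N-1}$ has limit superior at most $2k\alpha v^*$ as $n\to\infty$. Jensen's inequality and Fatou's lemma give

$$\sum_{k\ge1}\alpha(1-\alpha)^{k-1}(2k\alpha\,mv^*)^{-r/2}\le\Big(\frac L{m-r}\Big)^r.$$

This rearranges to $mv^*\ge\frac12\Lambda_r(\alpha)(m-r)^2/L^2$. The formula for $\Lambda_2$ is the logarithmic series. The bound on $\Lambda_r$ keeps only the term $k=1$. ∎

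### C.3 Proofs of Theorem 4.1 and Corollary 4.2

**Upper bound.** Use the lineage of Appendix B.2, with $L=2$ and $\varepsilon=0$, so that $\mathbb P(\Omega_0)=1$. Apply (13) with $\sigma=0$ when the label is nonzero and $\sigma=\tau$ when it is zero:

$$\tau_k\le\mathbb E\big[\mathcal E_k\mathbf 1\{k<K\}+2\Gamma_K\mathbf 1\{k=K\}\mid\mathcal H_k\big].$$

Given the labels, $\mathbf B^K$ is a Brownian motion. Lemma A.1 thus gives $\|\Gamma_K\|_r\le8(d+r)$. By (8),

$$\|\Theta\|_r\le r\|\mathcal E\|_r+16r(d+r).$$

Apply Lemma B.4 with $c=r^{-1/2}$, and then Lemma B.3:

$$\|D\|_r\le5\sqrt r\,\|\mathcal E\|_r+76\sqrt r\,(d+r)\le20\sqrt r\,\lambda\,\|D\|_r+C\sqrt r\,(d+r)\log(e/\lambda).$$

The norm $\|D\|_r$ is finite, because there are at most $N$ steps and step $k$ has length at most $\sup_{t\le T}|\mathbf B^k_t|+\sqrt T|\mathbf Z_k|$. Taking $\lambda=1/(40\sqrt r)$ gives

$$\|D\|_r\le C\sqrt r\,\log(2r)\,(d+r)\le Cr(d+r).$$

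Undoing the scaling proves the upper bound.

**Rare modes.** For $r=1+\log(1/\pi)$, Markov's inequality gives $\mathbb P(D>e\|D\|_r)\le e^{-r}\le\pi/2$. Since $\mathbb P(\mathbf Y_K\in A)=\pi$, Corollary 4.2 follows.

**Lower bound.** Let $h=m/(4L^2)\le T$. The noise added during the last $h$ units of time is centered and independent of the past, and its normal component has $L^2$ norm $\sqrt{mh}$. During that time the drift moves the sample by at most $Lh$. The normal component of the output therefore has $L^2$ norm at least $\sqrt{mh}-Lh=m/(4L)$. ∎

### C.4 Proof of Theorem 4.3

We first show that, for all $N\ge1$,

$$H(\hat p^N)+\tfrac L2\mathcal W_1(\hat p^N,p)\le\Psi(p). \tag{18}$$

The functional $V(\mu)=\Psi(\mu)+\frac L2\mathcal W_1(\mu,p)$ is convex, and $V(p)=\Psi(p)$. If $V(\hat p^j)\le\Psi(p)$ for all $j\le i$, then $V(q_i)\le\Psi(p)$. Lemma B.2 and the triangle inequality give (18) for $N=i+1$. Since $\Psi\le H$, we also get $V(\hat p^{i+1})\le\Psi(p)$, which completes the induction.

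For every $\rho\in\mathcal R_\lambda$ and every $\nu\in\mathcal P_2$, the Lipschitz property gives

$$H(\hat p^N)\ge\mathrm{KL}(\hat p^N\|\rho)+\int\log\rho\,d\nu-\lambda\,\mathcal W_1(\hat p^N,\nu). \tag{19}$$

**(i), first bound.** Scale to $L=1$. Take $t=d/4$, $\lambda=1/10$ and $\rho=p*g_\lambda$. By (9) and Lemma A.2,

$$\Psi(p)\le H(p_t)+d\le\int\log\rho\,dp_t+4d\le\int\log\rho\,dp+4.05\,d.$$

Now (18), and (19) with $\nu=p$, give $0.4\,\mathcal W_1(\hat p^N,p)\le4.05\,d$.

**(i), second bound.** If $\beta=0$, then $p\in\mathcal R_{L/4}$, the gate never closes, and $\hat p^N=p=\rho$. So let $\beta>0$, and put $F(t)=H(p_t)-H(\rho)$.

We follow an argument from [19]. The Gibbs variational inequality for two Gaussians gives

$$(\phi_t*\log p_t)(x)\le\log p_{2t}(y)+\frac{|x-y|^2}{2t}.$$

Integrate over an optimal coupling of $p$ and $\rho$, and use $\int\log p_{2t}\,d\rho\le H(\rho)$. This yields $F(t)\le\beta^2/(2t)$.

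Let $u=\beta^2/(6d)$ and $v=\beta/L$, so that $u\le v\le T$. For $t\in[u,v]$,

$$\mathbb E\,\psi(\mathbf S_t)\le L\|\mathbf S_t\|_2\le\frac t{2v}\mathbb E|\mathbf S_t|^2+\frac{L^2v}{2t}=-\frac tvF'(t)+\frac{L^2v}{2t}.$$

On $(0,u)$ use $\psi\le L|\cdot|$ and (6). On $(v,T)$ use $\psi\le|\cdot|^2/2$ and de Bruijn's identity. Integrating by parts on $[u,v]$, the terms $F(v)$ cancel, and

$$\Psi(p)-H(\rho)\le2L\sqrt{du}+\frac uvF(u)+\frac1v\int_u^vF(t)\,dt+\frac{L^2v}2\log\frac vu\le L\beta\Big(\frac32+\log\frac{6d}{L\beta}\Big).$$

Combine this with (18), and with (19) for $\nu=\rho$ and $\lambda=L/4$. Since $\mathcal W_1(\hat p^N,\rho)\le\mathcal W_1(\hat p^N,p)+\beta$, the claim follows.

**(ii).** Summing Lemma B.2 along the iterates gives

$$\frac L2\sum_{N=0}^{n-1}\mathcal W_1(\hat p^{N+1},\hat p^N)+\sum_{N=1}^{n-1}(H-\Psi)(\hat p^N)\le\Psi(p)-H(\hat p^n).$$

By (i) and (19), the right side is bounded above uniformly in $n$. So $\hat p^N$ converges in $\mathcal W_1$ to a law $\mu$, and $(H-\Psi)(\hat p^N)\to0$. Theorem 4.1 with $r=3$ makes the second moments uniformly integrable. Hence $\mu\in\mathcal P_2$, and the convergence holds in $\mathcal W_2$.

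For $t>0$, the density $\hat p^N_t$ and its gradient converge pointwise to $\mu_t$ and $\nabla\mu_t$. By (10), Fatou's lemma and continuity, $|\nabla\log\mu_t|\le L$ everywhere for all $t\in(0,T]$. Letting $t\downarrow0$ and applying the Arzelà–Ascoli theorem gives $\mu\in\mathcal R_L$.

**(iii).** If $\mu\in\mathcal R_L$, then every $\mu_t$ lies in $\mathcal R_L$. So $\tau_L=0$ and $\mathcal S_L\mu=\mu$. Conversely, apply (ii) with a fixed point as the data distribution. ∎

### C.5 Proof of Theorem 5.1

Use the lineage of Appendix B.2, with $L=2$. Lemma B.3 says nothing about the energy outside $\Omega_0$, so we cap the energy of each step.

Fix $u\ge1$ and put $y=4(\log(4a_N)+d\log5+u)$. Let $b_k=\mathcal E_k\wedge y$ for $k<K$, and $b_K=y$. In (13), choose $\sigma$ as follows:

- If the label is zero, take $\sigma=\tau$.
- Otherwise, take the largest $t\le\tau$ with $\int_t^\tau|\mathbf R_s|^2ds\ge y$, or $0$ if there is none.

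Since $\sigma>0$ implies $b_k=y$, we obtain

$$\tau_k\le\mathbb E\big[3b_k+2(\Gamma_k-y)_+\mid\mathcal H_k\big]. \tag{20}$$

The variable $b_k$ lies in $[0,y]$ and is $\mathcal H_{k+1}$-measurable. Using $e^{-z}\le1-z/2$ on $[0,1]$ and conditioning successively, we find that

$$\xi=\frac1y\sum_k\Big(\frac12\mathbb E[b_k\mid\mathcal H_k]-b_k\Big)$$

satisfies $\mathbb Ee^\xi\le1$.

Next, let $Q=\sum_k\mathbb E[(\Gamma_k-y)_+\mid\mathcal H_k]$. Lemma A.1, applied given the labels, shows that $\mathbb EQ\le4a_N5^de^{-y/4}=e^{-u}$. Summing (20) and using $\sum_kb_k\le\mathcal E+y$, we get

$$\Theta\le6\mathcal E+6y(1+\xi)+2Q\le6\mathcal E+6y(1+u)+2$$

outside an event of probability at most $2e^{-u}$.

Now apply Lemma B.4 with $c=1/4$ and Lemma B.3 with $\lambda=1/56$. On $\Omega_0$, outside the same event,

$$D\le\Theta+\mathcal E+\Xi'_{1/4}\le\tfrac12D+7\Xi_{1/56}+\Xi'_{1/4}+6y(1+u)+2.$$

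Markov's inequality with the moment $r=u$ bounds each of $\Xi_{1/56}$ and $\Xi'_{1/4}$ by $C(d+u)$, except with probability $e^{-u}$. Therefore

$$\mathbb P\big(\Omega_0\cap\{D>Cu(d+\log a_N+u)\}\big)\le4e^{-u},\qquad u\ge1.$$

Integrating this tail gives $\|D\mathbf 1_{\Omega_0}\|_2\le C(d+\log a_N)$.

Let $\tilde p^N$ be the law of the variable equal to $\mathbf Y_0$ on $\Omega_0$ and to $\mathbf Y_K$ elsewhere. Then $\mathrm{TV}(\hat p^N,\tilde p^N)\le\mathbb P(\Omega_0^c)\le a_N\varepsilon$ and $\mathcal W_2(\tilde p^N,p)\le\|D\mathbf 1_{\Omega_0}\|_2$. Undoing the scaling completes the proof. ∎

### C.6 Proof of Proposition 5.2

The output has a density because the last step adds Gaussian noise of variance at least $t_1$. Write $\hat{\mathbf s}_k=\hat{\mathbf s}(\mathbf X_{t_k},t_k)$, and define two functions of the path:

- $\hat\tau$ is the largest $t_k$ with $k\ge2$ and $|\hat{\mathbf s}_k|>L$, or $t_1$ if there is none;
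- $\tau'$ is the largest $t_k$ with $k\ge2$, $|\hat{\mathbf s}_k|>L$ and $|\mathbf S_{t_k}|\ge L/2$, or $0$ if there is none.

The gate $\tau=\tau'\vee\tau_{2L}$ is admissible. We compare the discrete sampler with it.

**Oscillation of the score.** The identity

$$\nabla^2\log\mu_t(\mathbf X_t)=t^{-2}\,\mathrm{Cov}(\mathbf B_t\mid\mathbf X_t)-t^{-1}\mathbf I_d$$

shows that the Frobenius norm of this matrix has $L^4$ norm at most $Cd/t$. Let $O_k=\sup_{t\in[t_{k-1},t_k]}|\mathbf S_t-\mathbf S_{t_k}|$. The Burkholder–Davis–Gundy inequality gives $\|O_k\|_4\le Cd\sqrt{h/t_{k-1}}$. Hence

$$\sum_k\mathbb EO_k^4\le\frac{Cd^4h}{t_1^2},\qquad \sum_k(t_k-t_{k-1})\,\mathbb EO_k^2\le Cd^2h\log\frac T{t_1}. \tag{21}$$

**The two gates agree with high probability.** Let $\Omega_1$ be the event that

- $|\mathbf S_T|\le L$;
- $O_k\le L/4$ for all $k\ge2$;
- $|\hat{\mathbf s}_k-\mathbf S_{t_k}|\le L/4$ for all $k\ge2$ with $t_k>\tau_{2L}$.

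By (6), (21) and Markov's inequality,

$$\mathbb P(\Omega_1^c)\le\frac d{L^2T}+\frac{Cd^4h}{L^4t_1^2}+\min\{1,16\varepsilon_{\rm sc}^2\},$$

and the last term is at most $4\varepsilon_{\rm sc}$.

On $\Omega_1$ we have $T>\tau_{2L}$. If $t_k>\hat\tau\vee\tau_{2L}$, then $|\mathbf S_t|\le3L/2$ on $[t_{k-1},t_k]$, so $t_{k-1}>\tau_{2L}$ by continuity. Downward induction gives $\hat\tau>\tau_{2L}$. If $\hat\tau>t_1$, it follows that $|\mathbf S_{\hat\tau}|\ge3L/4$. Thus $\hat\tau=\tau\vee t_1$ on $\Omega_1$.

**Comparing the laws.** Stop both the exact path and the interpolated Euler path at the path functional $\hat\tau\vee\tau_{2L}$. Up to that time both drifts are bounded. Girsanov's theorem, Pinsker's inequality and (21) bound the total variation distance between the stopped paths by

$$\mathrm{TV}(\mu_T,\phi_T)+C\varepsilon_{\rm sc}+Cd\sqrt{h\log(T/t_1)}.$$

Couple the stopped paths maximally and use the same $\mathbf Z$. When they agree and $\Omega_1$ holds, the discrete sampler returns the output of the gate $\tau\vee t_1$.

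Finally, the samplers with gates $\tau\vee t_1$ and $\tau$ differ by a drift of norm at most $2L$, acting for a time at most $t_1$. By Girsanov's theorem and Pinsker's inequality, their outputs are within $L\sqrt{t_1}$ in total variation. Adding the three errors proves the proposition. ∎
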